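\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\minimize}{minimize}

\title{A Sharp Law for Sparse Adversarial Attacks\\ in Redundant Transform Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse transform-domain attack changes the label of a signal in $\R^n$ by altering a few of its $rn$ transform coefficients. We ask what the attacker gains from the redundancy $r$. In an orthonormal basis, order $\sqrt n$ coefficients are necessary and sufficient to fool every classifier of Gaussian signals. We prove that the best transform of redundancy $r$ needs order $\lceil\sqrt n/\log r\rceil$ coefficients, and we find the exact asymptotic constant. The bound is attained by a bank of short random filters, and no transform beats it against a classifier built from $\ell_0$-penalized least squares. A single coefficient suffices once $\log r$ reaches order $\sqrt n$. We also give a block coordinate attack that sees only labels, makes polynomially many queries, and alters $O(\sqrt n/\log n)$ coefficients of a transform of polynomial size. By contrast, adding scales and shifts of a spline wavelet gains at most a constant factor.
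\end{abstract}

\section{Introduction}
Let $x\in\R^n$ be a signal, let $A\subset\R^n$ be the set of inputs that a classifier gives a target label, and let $W\in\R^{n\times d}$ be the inverse of a linear transform. A sparse attack in the transform domain seeks to
\begin{equation}\label{eq:attack}
\minimize_{\delta\in\R^d}\ \|\delta\|_0\quad\text{subject to}\quad x+W\delta\in A .
\end{equation}
Cai, Lou, McKenzie and Yin \cite{zobcd} proposed a penalized form of \eqref{eq:attack}, with $W$ an inverse wavelet transform, as the main application of their algorithm ZO-BCD. Their audio clips have $n=16{,}000$ samples. Their optimization problem has $d=1{,}776{,}000$ variables, because the continuous wavelet transform they use has redundancy $r=d/n=111$.

The size of that problem is thus chosen by the attacker, and it is natural to ask what the choice can buy. \emph{How much sparser can an attack be made by using a redundant transform?} One might expect a large gain. On the discrete cube $\mathbb F_2^n$, a constant multiple of $n$ random generators already gives an expander \cite{alonroichman}, so any two large sets are a bounded number of steps apart. We show that the answer for Gaussian signals is quite different.

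\subsection{Contributions}
Fix $0<p<q<1$. Call $k$ a sufficient budget for $W$ if, for every target $A$ of probability at least $p$, problem \eqref{eq:attack} has value at most $k$ for at least a $q$ fraction of Gaussian signals. Let $k^*(n,r)$ be the least budget that is sufficient for some $W$ with at most $rn$ columns. Put $z=\Phi^{-1}(q)-\Phi^{-1}(p)$, where $\Phi$ is the standard normal distribution function.

\begin{theorem}\label{thm:main}
If $r\to\infty$ and $\log r=o(\sqrt n)$, then
\begin{equation}\label{eq:law}
k^*(n,r)=(1+o(1))\,\frac{z\sqrt{n/2}}{\log r}.
\end{equation}
For all $n\ge1$ and $r\ge2$, the ratio of $k^*(n,r)$ to $\lceil\sqrt n/\log r\rceil$ lies between two positive constants depending only on $p$ and $q$.
\end{theorem}

This is an asymptotically sharp isoperimetric inequality for Gaussian measure, with distance counted in coefficients. The sets showing that it is sharp are modified Euclidean balls, whereas the extremal sets for Euclidean distance are half-spaces.

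We prove three further results. A fixed set of $e^{O(\sqrt n)}$ directions allows a one-coefficient attack on every classifier, and the order of this exponent is optimal (Section~\ref{sec:one}). For polynomial redundancy, the optimal order of sparsity is reached by a polynomial-time black-box attack (Section~\ref{sec:alg}). Finally, spline wavelets do not reach it, however many scales are used (Section~\ref{sec:wave}).

\subsection{Relation to prior work}
The existing guarantees that hold for every classifier rest on concentration of product measures in Hamming distance \cite{talagrand}. They give attacks on $O(\sqrt n)$ coordinates \cite{shafahi,mahloujifar}. A majority vote on the signs of the coordinates shows that an orthonormal basis requires $(1-o(1))z\sqrt n/2$. The same threshold appears, up to logarithms, for Gaussian mixtures \cite{delgosha}. Etesami, Mahloujifar and Mahmoody \cite{etesami} reach $O(\sqrt n)$ in polynomial time. Theorems~\ref{thm:main} and~\ref{thm:alg} improve these budgets by a factor of order $\log r$ by leaving the setting of a basis. Our algorithm borrows its sequential structure and its logarithmic potential from \cite{etesami}.

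Attacks using overcomplete frames are designed in \cite{zobcd,kouni}. We know of no earlier bound on their sparsity, valid for all classifiers, in terms of the redundancy. Lines meeting large sets in high dimension are studied in \cite{elboim}, where the direction of the line is unrestricted.

Several of our tools are adapted from elsewhere. The robust classifier uses the penalized least squares of model selection \cite{birge}. The Fourier comparison in Lemma~\ref{lem:transfer} is in the spirit of \cite{alonroichman}. The smoothing in Lemma~\ref{lem:smooth} is a variant of percentile smoothing \cite{chiang}. Studying a product space through the Lipschitz functions on one factor follows \cite{abs}. The main new step is Lemma~\ref{lem:gradient}, which yields the sharp constant.

\subsection{Assumptions and notation}
We write $\gamma$ and $\varphi$ for the standard Gaussian measure and density in any dimension. The letters $X$ and $\xi$ denote independent standard Gaussian vectors. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $r\ge 2$ is an integer.

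\begin{assumption}[Gaussian signals]
The signal $x$ has law $\gamma$ on $\R^n$.
\end{assumption}
An affine change of variables shows that $k^*(n,r)$ is the same for every nondegenerate Gaussian law.

\begin{assumption}[Non-negligible target]\label{as:target}
The set $A$ is Borel and $\gamma(A)\ge p$.
\end{assumption}
Nothing else is assumed about the classifier, which may depend on $W$.

We call the columns of $W$ \emph{atoms}. Let $D_W(x,A)$ be the value of \eqref{eq:attack}, and let $A^k=\{x:D_W(x,A)\le k\}$. This set is analytic, hence measurable. In upper bounds we may discard a null set and take $A$ to be $\sigma$-compact, which makes $A^k$ Borel. Let $k_W$ be the least $k$ such that $\gamma(A^k)\ge q$ for all $A$ satisfying Assumption~\ref{as:target}. Thus $k^*(n,r)$ is the minimum of $k_W$ over all $W$ with $d\le rn$.

\section{Attack budgets}\label{sec:budget}

\subsection{A robust classifier for every transform}
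The energy $\frac12\|x\|^2$ has standard deviation $\sqrt{n/2}$. It is not robust, since one large coefficient can change it arbitrarily. We therefore allow any atom to be removed at a fixed price $\lambda$:
\begin{equation}\label{eq:score}
F_\lambda(x)=\min_{\delta\in\R^d}\ \tfrac12\|x-W\delta\|^2+\lambda\|\delta\|_0 .
\end{equation}
Now one coefficient changes the score by at most $\lambda$. A price slightly above $\log r$ is enough to preserve the fluctuations of the energy, even when $W$ is highly coherent.

\begin{theorem}\label{thm:lower}
Let $n,r\to\infty$ and $\lambda=\log r+2\log\log r$. For any matrices $W$ with at most $rn$ columns, $(F_\lambda(X)-\E F_\lambda(X))/\sqrt{n/2}$ converges in law to a standard Gaussian. Consequently, uniformly in $W$,
\[
k_W\ge(1-o(1))\,z\sqrt{n/2}\,/\log r .
\]
\end{theorem}

\subsection{An optimal transform from random filters}\label{sec:filters}
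Set $N=r-1$ and $L=\log N$, and choose a block length $b$ with $L\le b\le L^3$. Let $\sigma$ be the uniform probability measure on the unit sphere of $\R^b$. Unit vectors $w_1,\dots,w_N\in\R^b$ are \emph{well spread} if
\begin{equation}\label{eq:spread}
\Big|\sqrt{\#\{i:w_i\in E\}}-\sqrt{N\sigma(E)}\Big|\le L^4
\end{equation}
whenever $E$ is a Boolean combination of at most four sets $\{h>0\}$, with each $h$ a polynomial of degree at most two.

\begin{lemma}\label{lem:spread}
For large $L$, independent samples from $\sigma$ are well spread with probability at least $1-2/N$.
\end{lemma}

Fix well spread vectors, put $J=\lceil n/b\rceil$, and define
\begin{equation}\label{eq:W}
W_0=[\,I_b,\ w_1,\dots,w_N\,],\qquad W=I_J\otimes W_0 .
\end{equation}
If $Jb>n$, keep the first $n$ rows and delete zero columns. Then $d\le n+JN\le rn$. Every atom is a (possibly truncated) shift of one of $r$ short filters.

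\begin{theorem}\label{thm:upper}
Let $r\to\infty$ with $\log r=o(\sqrt n)$, and take $b=\lfloor\min(L^3,L\sqrt n)\rfloor$. The transform \eqref{eq:W} satisfies
\[
k_W\le(1+o(1))\,z\sqrt{n/2}\,/\log r .
\]
\end{theorem}

The proof studies $D_W(\cdot,A)$, which varies by at most one along any line parallel to an atom. We first show that it is close to its Gaussian smoothing. On a typical block, the smoothed function is almost quadratic along many chords parallel to atoms. This gives a joint bound on its radial and tangential derivatives. In polar coordinates, that bound is exactly what the classical Gaussian isoperimetric inequality requires.

\subsection{Reducing the budget to one coefficient}\label{sec:one}
One-pixel attacks succeed on some trained networks \cite{su}, but a majority vote resists them. With enough redundancy no classifier does. Far fewer atoms are needed than the $e^{\Omega(n)}$ required to approximate every direction.

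\begin{theorem}\label{thm:one}
There are $c,C,n_0>0$, depending only on $p$ and $q$, such that for $n\ge n_0$ we have $k^*(n,r)=1$ if $\log r\ge C\sqrt n$, and $k^*(n,r)>1$ if $\log r\le c\sqrt n$.
\end{theorem}

\section{The proposed algorithm}\label{sec:alg}
We now suppose that $A$ is accessible only through label queries. Define a random one-atom step in $\R^b$ by
\begin{equation}\label{eq:step}
Z=\pm\tau\chi\,w_I,\qquad \tau^2=\frac{L}{100\,b}.
\end{equation}
Here the sign and the index $I$ are uniform, $\chi$ is distributed as the length of a standard Gaussian vector in $\R^b$, and the three are independent.

Algorithm~\ref{alg} visits each block once. It keeps the block, adds one atom to it, or overwrites it using the $b$ coordinate atoms. It chooses by weighing the estimated chance of reaching $A$ against the number of coefficients spent. If $Jb>n$, it pads $x$ with independent Gaussian entries, which are dropped from all queries.

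\begin{algorithm}[ht]
\caption{Block coordinate attack}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $x=(x^{(1)},\dots,x^{(J)})$: signal; $\{w_i\}$: filters; $\kappa\in(0,1)$: offset.
\STATE $\theta\gets J^{-1/2}$; $\eta\gets\kappa/J$; $M\gets\lceil\eta^{-1}\log(1/\eta)\rceil$; $T\gets\lceil\eta^{-2}\log(2(M+2)/\eta)\rceil$.
\FOR{$j=1$ {\bfseries to} $J$}
\STATE Draw $Z$ as in \eqref{eq:step} and standard Gaussian vectors $\xi_1,\dots,\xi_M\in\R^b$.
\STATE List the (block, cost) candidates $(x^{(j)},0)$, $(x^{(j)}+Z,1)$, $(\xi_1,b),\dots,(\xi_M,b)$.
\STATE For each candidate $(y,c)$, query $T$ independent Gaussian completions of $(y^{(1)},\dots,y^{(j-1)},y)$. Let $\hat g(y)$ be the fraction that lie in $A$.
\STATE Let $(y^{(j)},c_j)$ be a candidate maximizing $\log(\kappa+\hat g(y))-\theta c$.
\ENDFOR
\STATE {\bfseries Output:} $(y^{(1)},\dots,y^{(J)})=x+W\delta$, where $\|\delta\|_0\le\sum_jc_j$.
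\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
There are constants $r_0,\kappa,C$, depending only on $p$ and $q$, with the following property. Let $r_0\le r\le n^{1/4}$, and use \eqref{eq:W} with $b=\lfloor L^2\rfloor$. For every $A$ satisfying Assumption~\ref{as:target}, Algorithm~\ref{alg} makes $O(n^4\log^2n)$ queries. With probability at least $q$ over $x$ and its own randomness, it outputs $x+W\delta\in A$ with
\[
\|\delta\|_0\le C\sqrt n/\log r .
\]
\end{theorem}

By Theorem~\ref{thm:main}, this order cannot be improved even by a white-box attacker with unlimited computation. Taking $r=\lfloor n^{1/4}\rfloor$ gives $O(\sqrt n/\log n)$ coefficients, which is the optimal order among all transforms of polynomial size.

\section{Consequences for sparse wavelet attacks}\label{sec:wave}
Problem \eqref{eq:attack} does not bound the size of the coefficients. Nevertheless, the optimal sparsity is compatible with a distortion much smaller than $\|x\|\approx\sqrt n$.

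\begin{corollary}\label{cor:dist}
In the setting of Theorem~\ref{thm:upper}, the same asymptotic budget suffices if we also require $\|W\delta\|=O(n^{1/4}\sqrt{\log n})$.
\end{corollary}

Theorem~\ref{thm:lower} applies to any discretized continuous wavelet transform, with a complex coefficient counted as two real ones. So $r$ scales reduce the guaranteed budget by at most a factor $O(\log r)$. For some wavelets even this gain is unavailable.

\begin{theorem}\label{thm:spline}
Fix $\ell,m\ge1$. Suppose each atom has the form $(g(1),\dots,g(n))$, where $g$ is piecewise polynomial of degree less than $\ell$ with at most $m$ breakpoints. Then, whatever the number of atoms,
\[
k_W\ge(1-o(1))\,\frac{z}{2m}\sqrt{\frac n{\ell+1}}\qquad(n\to\infty).
\]
\end{theorem}

This covers the Haar wavelet, and any fixed compactly supported spline wavelet, at all real scales and shifts. We do not know whether the Morse wavelets used in \cite{zobcd} gain an unbounded factor.

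\section{Conclusion}
Against arbitrary classifiers of Gaussian signals, redundancy $r$ is worth a factor of order $\log r$ in sparsity, with the exact constant given by \eqref{eq:law}. Random filters realize this gain, and a black-box attacker can obtain it up to a constant. The results are asymptotic, so they make no numerical prediction for speech data at $r=111$. We have not optimized the query count of Algorithm~\ref{alg}, and we leave open whether an efficient attack can attain the sharp constant.

\begin{thebibliography}{99}\small
\bibitem{abs} N. Alon, R. Boppana and J. Spencer. An asymptotic isoperimetric inequality. \emph{Geom. Funct. Anal.}, 1998.
\bibitem{alonroichman} N. Alon and Y. Roichman. Random Cayley graphs and expanders. \emph{Random Structures Algorithms}, 1994.
\bibitem{bgl} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
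\bibitem{birge} L. Birg\'e and P. Massart. Gaussian model selection. \emph{J. Eur. Math. Soc.}, 2001.
\bibitem{bbl} S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.}, 2005.
\bibitem{zobcd} H. Cai, Y. Lou, D. McKenzie and W. Yin. A zeroth-order block coordinate descent algorithm for huge-scale black-box optimization. \emph{ICML}, 2021. arXiv:2102.10707.
\bibitem{chiang} P.-Y. Chiang et al. Detection as regression: certified object detection by median smoothing. \emph{NeurIPS}, 2020.
\bibitem{delgosha} P. Delgosha, H. Hassani and R. Pedarsani. Robust classification under $\ell_0$ attack for the Gaussian mixture model. arXiv:2104.02189.
\bibitem{elboim} D. Elboim and B. Klartag. Long lines in subsets of large measure in high dimension. arXiv:2202.02836.
\bibitem{etesami} O. Etesami, S. Mahloujifar and M. Mahmoody. Computational concentration of measure: optimal bounds, reductions, and more. \emph{SODA}, 2020. arXiv:1907.05401.
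\bibitem{kouni} V. Kouni, S. Perrakis, F. Bach, P. Frossard and Y. Chevaleyre. Frame the adversary: a structure-aware attack methodology. arXiv:2609.31128.
\bibitem{mahloujifar} S. Mahloujifar, D. Diochnos and M. Mahmoody. The curse of concentration in robust learning. \emph{AAAI}, 2019.
\bibitem{maurey} B. Maurey. Some deviation inequalities. \emph{Geom. Funct. Anal.}, 1991.
\bibitem{salman} H. Salman et al. Provably robust deep learning via adversarially trained smoothed classifiers. \emph{NeurIPS}, 2019.
\bibitem{shafahi} A. Shafahi, W. R. Huang, C. Studer, S. Feizi and T. Goldstein. Are adversarial examples inevitable? \emph{ICLR}, 2019. arXiv:1809.02104.
\bibitem{su} J. Su, D. V. Vargas and K. Sakurai. One pixel attack for fooling deep neural networks. \emph{IEEE Trans. Evol. Comput.}, 2019.
\bibitem{talagrand} M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES}, 1995.
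\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:budget}}
We use the following standard facts; see \cite{bgl} unless another source is given.
\begin{enumerate}[(G1)]
\item \emph{Poincar\'e inequality.} $\Var H(X)\le\E\|\nabla H(X)\|^2$.
\item \emph{Isoperimetry.} The Euclidean $\rho$-neighborhood of $A$ has measure at least $\Phi(\Phi^{-1}(\gamma(A))+\rho)$. The Gaussian perimeter of $A$ is at least $\mathcal I(\gamma(A))$, where $\mathcal I=\varphi\circ\Phi^{-1}$. Sets at Euclidean distance at least $\rho$ satisfy $\gamma(A)\gamma(B)\le e^{-\rho^2/4}$ \cite{maurey}.
\item \emph{Smoothing} \cite{salman}. For Borel $B$, the function $x\mapsto\Phi^{-1}(\Prob(x+\tau\xi\in B))$ is $1/\tau$-Lipschitz or identically $\pm\infty$.
\item \emph{Hermite expansions.} For $t\in(0,1)$ let $U_tF(x)=\E F(\sqrt{1-t^2}\,x+t\xi)$. On the degree $m$ component $F_m$, the operator $U_t$ acts by $(1-t^2)^{m/2}$ and $\Delta-x\cdot\nabla$ acts by $-m$. Also $\E\|\nabla F\|^2=\sum_m m\,\E F_m^2$. For $m\ge1$ and every $x$, Bessel's inequality bounds the Frobenius norm of the derivatives:
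\[
\|\nabla^mU_tF(x)\|_{\rm F}^2\le m!\,t^{-2m}\Var F(\sqrt{1-t^2}\,x+t\xi).
\]
\end{enumerate}

\subsection{The lower bound}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Pi_S$ project onto the span of the atoms indexed by $S$. Then $F_\lambda(x)=\frac12\|x\|^2-G(x)$, where
\[
G(x)=\max_S\ \tfrac12\|\Pi_Sx\|^2-\lambda|S|.
\]
Let $S^*$ be a maximizer at $X$, and put $Y=\|\Pi_{S^*}X\|^2$. Almost surely $\nabla G(X)=\Pi_{S^*}X$, so $\Var G\le\E Y$ by (G1).

Comparison with $S=\emptyset$ gives $\lambda|S^*|\le Y/2$. Hence the exponent
\[
\tfrac12(1-1/\lambda)\|\Pi_SX\|^2-(\lambda-2)|S|
\]
is at least $Y/(2\lambda)$ when $S=S^*$. For each fixed $S$, its exponential has mean at most $(\sqrt\lambda\,e^{2-\lambda})^{|S|}$. Summing over $S$ and using Jensen's inequality,
\[
e^{\E Y/(2\lambda)}\le\big(1+\sqrt\lambda\,e^{2-\lambda}\big)^{d},
\qquad\text{so}\qquad
\E Y\le15\lambda^{3/2}rne^{-\lambda}=O\big(n/\sqrt{\log r}\big).
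\]
Thus $\Var G=o(n)$ uniformly in $W$. The central limit theorem for $\frac12\|X\|^2$ now gives the first claim.

Fix $\epsilon>0$ and let $A=\{F_\lambda\le a\}$, where $a=\E F_\lambda+(\Phi^{-1}(p)+\epsilon)\sqrt{n/2}$. Eventually $\gamma(A)\ge p$. By \eqref{eq:score}, $A^k\subset\{F_\lambda\le a+\lambda k\}$. So eventually $\gamma(A^k)\ge q$ forces $\lambda k\ge(z-2\epsilon)\sqrt{n/2}$. Since $\lambda\sim\log r$, the second claim follows.
\end{proof}

\subsection{Estimates on one block}
In this subsection we work in $\R^b$, with $L$ larger than an absolute constant and $L\le b\le L^3$.

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
Let $\hat\sigma$ be the empirical measure, and let $\mathcal S$ be the shatter function of the class of sets $E$. The relative Vapnik--Chervonenkis inequalities \cite[Theorem 5.1]{bbl} state that, with probability at least $1-2/N$, every $E$ in the class satisfies
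\[
|\hat\sigma(E)-\sigma(E)|\le2\sqrt{\max(\hat\sigma(E),\sigma(E))\,\frac{\log\mathcal S(2N)+\log(4N)}{N}} .
\]
Quadratic polynomials form a space of dimension at most $(b+1)^2$. Sauer's lemma therefore gives $\log\mathcal S(2N)=O(b^2L)=O(L^7)$. As $|\sqrt u-\sqrt v|\le|u-v|/\sqrt{\max(u,v)}$, the left side of \eqref{eq:spread} is $O(L^{7/2})$.
\end{proof}

From now on the $w_i$ are fixed and well spread. The step $Z$ of \eqref{eq:step} is independent of $X$. The next lemma compares it with a Gaussian step, although the two laws are mutually singular.

\begin{lemma}\label{lem:transfer}
Let $A,B$ be Borel sets with $\Prob(X\in A,\,X+Z\in B)\le e^{-L}$. Then $\Prob(X\in A,\,X+\tau\xi\in B)$ and $\Prob(X\in B,\,X+\tau\xi\in A)$ are both at most $e^{-L/8}$.
\end{lemma}

\begin{proof}
Let $\psi(u)=\E\cos(\chi u)$. At frequency $\omega$, the characteristic functions of $Z$ and $\tau\xi$ are the integrals of $w\mapsto\psi(\tau\langle\omega,w\rangle)$ against $\hat\sigma$ and $\sigma$ respectively.

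We have $\psi'(u)=-\E[\chi]\int_0^\infty f(v)\sin(uv)\,dv$, where $f$ is the density proportional to $e^{-V}$ with $V(v)=v^2/2-b\log v$. Since $f''=(V'^2-V'')f$ and
\[
\int V'^2f=\int V''f=1+\frac b{b-1}\le3,
\]
we get $\|f''\|_1\le6$. Two integrations by parts give $|\psi'(u)|\le\sqrt b\min(1,6/u^2)$, so $\|\psi'\|_1\le10\sqrt b$.

By \eqref{eq:spread}, $\hat\sigma$ and $\sigma$ differ by at most $2L^4e^{-L/2}$ on every half-space. Write $\psi(u)=\int\psi'(v)\one\{u>v\}\,dv$. It follows that the two characteristic functions differ, uniformly in $\omega$, by at most $20\sqrt b\,L^4e^{-L/2}\le e^{-L/3}$.

For $Y\in\{Z,\tau\xi\}$ put $\Lambda_Y=\sqrt{\varphi(X+Y)/\varphi(X)}$ and
\[
\mathcal E_Y(A,B)=\E\big[\one\{X\in A,\,X+Y\in B\}\Lambda_Y\big]
=\E\int(\one_A\sqrt\varphi)(x)\,(\one_B\sqrt\varphi)(x+Y)\,dx .
\]
This is symmetric in $A$ and $B$, because $Y$ is symmetric. Both functions in the integral have Lebesgue $L^2$ norm at most one. Plancherel's theorem thus gives $|\mathcal E_Z(A,B)-\mathcal E_{\tau\xi}(A,B)|\le e^{-L/3}$. Since $\E\Lambda_Z^2=1$, Cauchy--Schwarz gives $\mathcal E_Z(A,B)\le e^{-L/2}$.

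A direct calculation shows $\E\Lambda_{\tau\xi}^{-1}=(1-3\tau^2/4)^{-b/2}\le e^{\tau^2b}=e^{L/100}$. By Cauchy--Schwarz again, the square of either probability in the conclusion is at most
\[
\mathcal E_{\tau\xi}(A,B)\,\E\Lambda_{\tau\xi}^{-1}\le(e^{-L/2}+e^{-L/3})e^{L/100}\le e^{-L/4}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $F:\R^b\to[0,b]$ be Borel, with $\Prob(F(X+Z)>F(X)+1)\le e^{-L}$. There is a Lipschitz function $\tilde F$ such that
\[
\E(F-\tilde F)^2\le10,\qquad\E\|\nabla\tilde F\|^2\le C_0\,b/L^2,
\]
where $C_0$ is absolute. In particular $\Var F\le20+2C_0\,b/L^2$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:transfer} to the sets $\{F\le j\}$ and $\{F>j+1\}$, for $j=0,\dots,b$. Two points whose values differ by more than $2$ are separated by one of these pairs. Therefore
\[
\Prob\big(|F(X+\tau\xi)-F(X)|>2\big)\le2(b+1)e^{-L/8}.
\]
Put $a=\sqrt L/4$, so that $\Phi(-a)\ge e^{-L/16}$. Call $x$ \emph{stable} if $\Prob(|F(x+\tau\xi)-F(x)|>2)<\Phi(-a)$. By Markov's inequality, the unstable points have measure at most $2(b+1)e^{-L/16}\le b^{-2}$.

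Define
\[
h_j(x)=\Phi^{-1}\big(\Prob(F(x+\tau\xi)>j)\big),\qquad
\tilde F=\sum_{j=0}^{b-1}\operatorname{clip}_{[0,1]}\Big(\frac12+\frac{h_j}{2a}\Big),
\]
where $\operatorname{clip}$ denotes projection onto the interval. By (G3), each summand is $1/(2a\tau)$-Lipschitz.

Let $x$ be stable. If $j<F(x)-2$ then $h_j(x)>a$, and if $j\ge F(x)+2$ then $h_j(x)<-a$. Near $x$ these summands equal $1$ and $0$ respectively, and at most four summands remain. So $|\tilde F-F|\le3$ and $\|\nabla\tilde F\|\le4/(2a\tau)$ at almost every stable point. Elsewhere we use the bounds $b$ and $b/(2a\tau)$. Since $a^2\tau^2=L^2/(1600b)$, both estimates follow. The variance bound follows from (G1).
\end{proof}

Call a Borel function $F$ \emph{$W_0$-Lipschitz} if $|F(x+uw)-F(x)|\le1$ for all $x\in\R^b$, all $u\in\R$ and all columns $w$ of $W_0$. Because $W_0$ contains $I_b$, the range of such a function lies in an interval of length $b$. So Lemma~\ref{lem:smooth} applies after adding a constant.

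\begin{lemma}\label{lem:gradient}
Fix $t,\epsilon\in(0,1)$. Let $L\to\infty$ and $s:=\sqrt b/L\to\infty$. Let $F$ be $W_0$-Lipschitz and put $G=U_tF$. For $x\ne0$ write
\[
\nabla G(x)=s\,(Pe+Qe'),
\]
where $e=x/\|x\|$, $e'$ is a unit vector orthogonal to $e$, and $Q\ge0$. Then $P^2+Q^2=O(1)$ everywhere. Moreover, outside a set of Gaussian measure $o(1)$,
\[
P^2+2Q^2\le(1-\epsilon)^{-2}+o(1).
\]
The error terms may depend on $t$ and $\epsilon$, but are uniform in $F$.
\end{lemma}

\begin{proof}
\emph{Step 1: derivative bounds.} The function $G$ is $W_0$-Lipschitz. So is $\xi\mapsto F(\sqrt{1-t^2}\,x+t\xi)$ for each $x$, and by Lemma~\ref{lem:smooth} its variance is $O(s^2)$. Thus (G4) gives $\|\nabla^mG\|_{\rm F}=O(s)$ everywhere, for $m=1,2,3$. This proves the first claim.

Put $\mu=\Delta G/b$. Then $\|\nabla\mu\|\le\|\nabla^3G\|_{\rm F}/\sqrt b=O(1/L)$ everywhere. Since $m(1-t^2)^{m/2}$ is bounded in $m$, (G4) also gives
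\begin{equation}\label{eq:OU}
\E\big(\Delta G(X)-\langle X,\nabla G(X)\rangle\big)^2=O(s^2).
\end{equation}

\emph{Step 2: exceptional directions.} For a large constant $K=K(t)$, call a unit vector $w$ \emph{exceptional at $y$} if
\[
|w^\top\nabla^2G(y)\,w-\mu(y)|>\frac K{\sqrt b}\qquad\text{or}\qquad|\langle\nabla\mu(y),w\rangle|>\frac K{\sqrt{bL}} .
\]
To bound the measure of these vectors, write $w=\xi/\|\xi\|$. The matrix $M=\nabla^2G(y)-\mu(y)I_b$ is traceless, with $\|M\|_{\rm F}=O(s)$. By the Hanson--Wright inequality and Gaussian tail bounds, with probability at least $1-e^{-L}$,
\[
|\xi^\top M\xi|=O(sL),\qquad|\langle\nabla\mu(y),\xi\rangle|=O(1/\sqrt L),\qquad\|\xi\|^2\ge b/2 .
\]
For suitable $K$, the exceptional set therefore has $\sigma$-measure at most $1/N$. It is defined by four inequalities of degree at most two. By \eqref{eq:spread}, at \emph{every} $y$ at most $4L^8$ of the $w_i$ are exceptional.

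Now consider the chords that stay inside the ball of radius $\|x\|$:
\[
I_i(x)=\{u\in[-3\sqrt L,3\sqrt L]:\ \|x-uw_i\|\le\|x\|\}.
\]
Let $\ell_i(x)$ be the Lebesgue measure of those $u\in I_i(x)$ for which $w_i$ is exceptional at $x-uw_i$. For $u\in I_i(x)$ we have $\varphi(x)\le\varphi(x-uw_i)$. Substituting $y=x-uw_i$ gives
\[
\E\sum_i\ell_i(X)\le\int_{-3\sqrt L}^{3\sqrt L}\int\varphi(y)\,\#\{i:w_i\text{ is exceptional at }y\}\,dy\,du\le24L^{17/2}.
\]
Combining this with \eqref{eq:OU}, every $x$ outside a set of measure $o(1)$ satisfies
\[
\sum_i\ell_i(x)\le L^9,\qquad\big|\|x\|^2-b\big|\le b^{3/4},\qquad|\Delta G(x)-\langle x,\nabla G(x)\rangle|\le b^{1/4}s .
\]
Fix such an $x$. Replacing $F$ by $-F$ if necessary, assume $P\ge0$. The last two inequalities give
\begin{equation}\label{eq:mu}
\mu(x)=(P+o(1))/L .
\end{equation}

\emph{Step 3: an almost quadratic chord.} Put $\varrho=\sqrt{2(1-\epsilon)L}$. Take any $\alpha\ge1/\sqrt2$ and $\beta\ge0$ with $\alpha^2+\beta^2=1$; the estimates below are uniform in this choice. Let $E$ consist of the unit vectors $w$ with
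\[
\sqrt b\,\langle w,e\rangle\in[\varrho\alpha,\varrho\alpha+1],\qquad\sqrt b\,\langle w,e'\rangle\in[\varrho\beta,\varrho\beta+1].
\]
Under $\sigma$, this pair of coordinates has density $\frac{b-2}{2\pi b}(1-\|y\|^2/b)^{(b-4)/2}$ on the disc $\|y\|^2<b$. Hence $\sigma(E)=e^{-(1-\epsilon+o(1))L}$. By \eqref{eq:spread}, $E$ contains at least $e^{(\epsilon-o(1))L}$ of the $w_i$. One of them, $w=w_i$, has $\ell_i(x)\le e^{-\epsilon L/2}$. For this atom,
\begin{equation}\label{eq:atom}
\langle x,w\rangle=\varrho(\alpha+o(1)),\qquad\langle\nabla G(x),w\rangle=\frac\varrho L\big(P\alpha+Q\beta+o(1)\big).
\end{equation}
Since $2\sqrt2<3$, we have $I_i(x)=[0,2\langle x,w\rangle]$.

Integrating $\langle\nabla\mu,w\rangle$ along the chord shows that, for $u\in I_i(x)$,
\[
|\mu(x-uw)-\mu(x)|\le3K/\sqrt b+\ell_i(x)\,O(1/L)=o(1/L).
\]
Here we used $\sqrt b/L\to\infty$. The function $g(u)=G(x-uw)$ therefore satisfies
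\[
\int_{I_i(x)}|g''(u)-\mu(x)|\,du\le3\sqrt L\,\big(K/\sqrt b+o(1/L)\big)+\ell_i(x)\,O(s)=o(1/\sqrt L).
\]
By Taylor's formula and the $W_0$-Lipschitz property, for all $u\in I_i(x)$,
\[
1\ge g(0)-g(u)=u\langle\nabla G(x),w\rangle-\tfrac12\mu(x)u^2+o(1).
\]
Substitute $u=\varrho v$ and use \eqref{eq:mu} and \eqref{eq:atom}. With $\nu=(1-\epsilon)^{-1}+o(1)$, we obtain
\begin{equation}\label{eq:key}
2v(P\alpha+Q\beta)-Pv^2\le\nu\qquad(0\le v\le2\alpha).
\end{equation}
The chord covers $0\le v\le2\alpha-o(1)$. The rest of the interval follows because $P$ and $Q$ are bounded.

\emph{Step 4: choosing the chord.} Put $R=\sqrt{P^2+Q^2}$, and assume $R>0$.

If $Q\le P$, take $(\alpha,\beta)=(P,Q)/R$ and $v=R/P$. This is allowed because $R^2\le2P^2$. Then \eqref{eq:key} reads $R^2\le\nu P$, and so
\[
P^2+2Q^2=2R^2-P^2\le2\nu P-P^2\le\nu^2 .
\]
If $Q>P$, take $\alpha=\beta=1/\sqrt2$ and $v=\sqrt2$. Then \eqref{eq:key} reads $2Q\le\nu$, and so $P^2+2Q^2\le3\nu^2/4$.
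\end{proof}

\subsection{The upper bounds}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Our choice of $b$ gives $s=\sqrt b/L\to\infty$ and $b=o(n)$. Replacing $A$ by $A\times\R^{Jb-n}$, we may assume $n=Jb$. Then $Js^2=n/L^2$.

Suppose that $\gamma(A)\ge p$ and $\gamma(A^k)<q$. We bound $k$ uniformly in $A$. Fix $t,\epsilon\in(0,1)$, and put $F=D_W(\cdot,A)$ and $G=U_tF$. The function $F$ is $W_0$-Lipschitz in each block. We have $U_t=\prod_jU_t^{(j)}$, where $U_t^{(j)}$ acts on block $j$. With the other blocks fixed, $G$ is therefore $U_t^{(j)}$ applied to a $W_0$-Lipschitz function, and Lemma~\ref{lem:gradient} applies to it.

\emph{Step 1: $F$ is close to $G$.} The operators $U_t^{(j)}$ commute, and lie between $0$ and $I$ on $L^2(\gamma)$. Hence
\[
\E(F-G)^2\le\langle F,(I-U_t)F\rangle\le\sum_j\langle F,(I-U^{(j)}_t)F\rangle .
\]
Fix all blocks but the $j$-th, and take $\tilde F$ from Lemma~\ref{lem:smooth}. Since $1-(1-t^2)^{m/2}\le mt^2$, the quadratic form on that block is at most $2\E(F-\tilde F)^2+2t^2\E\|\nabla\tilde F\|^2$. It follows that
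\begin{equation}\label{eq:close}
\E(F-G)^2\le J(20+2C_0t^2s^2)=(2C_0t^2+o(1))\,n/L^2=:\Gamma^2 .
\end{equation}

\emph{Step 2: polar coordinates.} Let $R:\R\to(0,\infty)$ be the increasing map that sends a standard Gaussian variable to the law of $\chi$. Applying (G2) to balls shows $R'\le1$. By Stirling's formula, the density of $\chi-\sqrt b$ converges locally uniformly to that of $N(0,1/2)$. Hence $R'\to1/\sqrt2$ pointwise.

Take independent standard Gaussians $\zeta_j\in\R$ and $\xi_j\in\R^b$. The vector with blocks $R(\zeta_j)\xi_j/\|\xi_j\|$ has law $\gamma$. Let $H(\zeta,\xi)$ be the value of $G$ at this vector. With $P_j,Q_j$ as in Lemma~\ref{lem:gradient} for block $j$,
\[
\|\nabla H\|^2=s^2\sum_{j=1}^J\Big(R'(\zeta_j)^2P_j^2+\frac{R(\zeta_j)^2}{\|\xi_j\|^2}\,Q_j^2\Big).
\]
The function $H$ is bounded, is smooth off finitely many subspaces of codimension $b$, and has integrable gradient. So it lies in the Sobolev space $W^{1,1}(\gamma)$.

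The two coefficients in the sum converge in $L^1$ to $1/2$ and $1$. Put
\[
\Sigma=\frac{\sqrt{n/2}}{(1-\epsilon)L}.
\]
The two claims of Lemma~\ref{lem:gradient} then give $\E(\|\nabla H\|^2-\Sigma^2)_+=o(\Sigma^2)$. Therefore
\begin{equation}\label{eq:excess}
\E(\|\nabla H\|-\Sigma)_+=o(\Sigma).
\end{equation}

\emph{Step 3: isoperimetry.} Fix $0<\eta<\min(p,1-q)$, and put $c_1=\Gamma/\sqrt\eta$ and $c_2=k-c_1$. We know that $\Prob(F=0)\ge p$ and $\Prob(F>k)>1-q$. By \eqref{eq:close} and Chebyshev's inequality, the distribution function $m(c)=\Prob(H\le c)$ lies in $[p-\eta,q+\eta]$ for $c_1<c<c_2$. The coarea formula and (G2) give
\[
c_2-c_1\le\E\,\frac{\|\nabla H\|\,\one\{c_1<H<c_2\}}{\mathcal I(m(H))}.
\]
On level sets of positive probability, $\nabla H=0$ almost everywhere. Off these sets, the law of $m(H)$ is dominated by Lebesgue measure. Using \eqref{eq:excess},
\[
c_2-c_1\le\Sigma\int_{p-\eta}^{q+\eta}\frac{du}{\mathcal I(u)}+o(\Sigma)
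=\Sigma\big(\Phi^{-1}(q+\eta)-\Phi^{-1}(p-\eta)+o(1)\big).
\]
Apply this with $k=k_W-1$. Since $\sqrt n/L\to\infty$,
\[
\limsup\frac{k_WL}{\sqrt n}\le\frac{\Phi^{-1}(q+\eta)-\Phi^{-1}(p-\eta)}{\sqrt2\,(1-\epsilon)}+2t\sqrt{2C_0/\eta}.
\]
Let $t,\epsilon\to0$, and then let $\eta\to0$. As $L\sim\log r$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorems~\ref{thm:lower} and~\ref{thm:upper} give \eqref{eq:law}. For the uniform statement, note that $k^*$ is nonincreasing in $r$ and that $1\le k^*\le n$. Constants below depend only on $p$ and $q$.

Theorem~\ref{thm:lower} gives $k^*\ge c\sqrt n/\log r$ once $n$ and $r$ exceed constants. Monotonicity covers smaller $r$, and $k^*\ge1$ covers smaller $n$ and the ceiling.

By Theorem~\ref{thm:upper}, there is $K$ such that $k^*\le C\sqrt n/\log r$ whenever $K\le\log r\le\sqrt n/K$. If $\log r<K$, take $W=I_n$. The Efron--Stein inequality gives $\Var D_W(X,A)\le n$, so $k_W=O(\sqrt n)$ by Chebyshev's inequality. If $\log r>\sqrt n/K$ and $n$ is large, decrease $r$ to $\lfloor e^{\sqrt n/K}\rfloor$ to get $k^*=O(1)$. For bounded $n$, use $k^*\le n$.
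\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The second claim follows from Theorem~\ref{thm:main}. For the first, fix a large constant $K$. Take one block, $b=n$, with $N=\lceil e^{K\sqrt n}\rceil$ filters, and let $n\to\infty$.

Suppose that $B=\R^n\setminus A^1$ has $\gamma(B)>1-q$, and put $g(x)=\Prob(x+\tau\xi\in B)$. No step $Z$ leads from $A$ to $B$, so Lemma~\ref{lem:transfer} gives $\int_Ag\,d\gamma\le e^{-L/8}$. Thus $A'=\{g\le2e^{-L/8}/p\}$ has measure at least $p/2$. For large $n$, we have $\Phi^{-1}(g)\le-\sqrt L/3$ on $A'$.

By (G3), $g\le\Phi(-\sqrt L/6)=o(1)$ within distance $\tau\sqrt L/6=K/60+o(1)$ of $A'$. By (G2),
\[
\E g(X)\le(2/p)\,e^{-K^2/14400}+o(1).
\]
On the other hand, let $\tilde\varphi$ be the density of $X+\tau\xi$. Cauchy--Schwarz gives
\[
\gamma(B)^2\le\E g(X)\int\frac{\varphi^2}{\tilde\varphi}
=\E g(X)\Big(1+\frac{\tau^4}{1+2\tau^2}\Big)^{n/2}\le\E g(X)\,e^{K^2/20000+o(1)}.
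\]
For large $K=K(p,q)$, these bounds contradict $\gamma(B)>1-q$. Monotonicity in $r$ completes the proof, with $C=2K$.
\end{proof}

\section{Proofs for Section~\ref{sec:alg}}
\begin{proof}[Proof of Theorem~\ref{thm:alg}]
After padding, the signal lies in $\R^{Jb}$. The number of queries is $J(M+2)T=O(n^4\log^2n)$. Since $n\ge e^{4L}$, we have $\theta\le Le^{-2L}$. For large $r_0$ this gives $\theta b^2\le e^{-L}$, and in particular $\theta b\le1$.

Let $g_j(y)$ be the probability that a Gaussian completion of $(y^{(1)},\dots,y^{(j-1)},y)$ lies in $A$. Put $u_j=\log(\kappa+g_j(y^{(j)}))$ and $u_0=\log(\kappa+\gamma(A))$. We claim that, conditionally on the first $j-1$ iterations,
\begin{equation}\label{eq:drift}
\E[u_j-\theta c_j]\ge u_{j-1}-C_1/J,
\end{equation}
where $C_1$ is an absolute constant.

Under this conditioning, $X=x^{(j)}$ is standard Gaussian. The function $u=\log(\kappa+g_j)$ satisfies $\log\E e^{u(X)}=u_{j-1}$. Choose $u^*$ with $\Prob(u(X)>u^*)\le\eta\le\Prob(u(X)\ge u^*)$. Let $v$ be $u$ clipped to the interval $[u^*-\theta b,u^*]$.

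Since $e^u$ takes values in $[\kappa,1+\kappa]$, we have $\E e^u\le\E e^v+\eta$ and $\E e^v\ge\kappa$. Also $|v-\E v|\le1$, and $e^h\le1+h+h^2$ for $|h|\le1$. Hence
\begin{equation}\label{eq:a}
u_{j-1}\le\log\E e^v+1/J\le\E v+\Var v+1/J .
\end{equation}

Except with probability $\eta$, some $\xi_i$ has $u(\xi_i)\ge u^*$. By Hoeffding's inequality, except with probability $\eta$, all estimates $\hat g$ have error at most $\eta$. In that case all scores have error at most $\eta/\kappa=1/J$. When both events hold,
\begin{align*}
u_j-\theta c_j&\ge\max\{u(X),\ u(X+Z)-\theta,\ u^*-\theta b\}-2/J\\
&\ge\max\{v(X),\ v(X+Z)-\theta\}-2/J .
\end{align*}
Otherwise the last bound fails by at most $\log(1+1/\kappa)+\theta b\le2/\kappa$. This costs at most $4/J$ in expectation. Writing $D=v(X+Z)-v(X)$, we obtain
\begin{equation}\label{eq:b}
\E[u_j-\theta c_j]\ge\E v+\E(D-\theta)_+-6/J .
\end{equation}

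There are two cases. If $\Prob(D>2\theta)\ge\theta b^2$, then $\E(D-\theta)_+\ge\theta^2b^2\ge\Var v$. If not, then $\Prob(D>2\theta)\le e^{-L}$, and Lemma~\ref{lem:smooth} applies to $(v-u^*+\theta b)/(2\theta)$. As $b\le L^2$, it gives $\Var v\le4(20+2C_0)/J$. In both cases \eqref{eq:a} and \eqref{eq:b} imply \eqref{eq:drift}.

Now sum \eqref{eq:drift} over $j$. We have $u_0\ge\log p$ and $u_J\le\log2$, while $u_J=\log\kappa$ if the output is not in $A$. Therefore
\[
\Prob(x+W\delta\notin A)\log(1/\kappa)+\theta\,\E\|\delta\|_0\le\log(2/p)+C_1=:C_2 .
\]
Take $\kappa=\exp(-2C_2/(1-q))$. The output then misses $A$ with probability at most $(1-q)/2$. By Markov's inequality, $\|\delta\|_0$ exceeds $2C_2\sqrt J/(1-q)$ with probability at most $(1-q)/2$. Finally, $\sqrt J=O(\sqrt n/\log r)$.
\end{proof}

\section{Proofs for Section~\ref{sec:wave}}
\begin{proof}[Proof of Corollary~\ref{cor:dist}]
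Theorem~\ref{thm:upper} holds for every fixed pair $(p,q)$ with the same $W$. So some $k=(1+o(1))z\sqrt{n/2}/\log r$ is a sufficient budget for the pair $(p-1/d,\,q+1/d)$.

Put $\rho=\sqrt k+\sqrt{2(k+1)\log d}$. Let $B$ be the set of $x$ such that $\|\Pi_Sx\|\le\rho$ for all $S$ of size $k$. Gaussian concentration and a union bound give $\gamma(B)\ge1-1/d$. Hence $(A\cap B)^k\cap B$ has measure at least $q$.

For $x$ in this set, there is $\delta$ supported on some $S$ of size $k$ with $x+W\delta\in A\cap B$. Then
\[
\|W\delta\|=\|\Pi_S(x+W\delta)-\Pi_Sx\|\le2\rho .
\]
Since $d\le rn$, we have $k\log d=O(\sqrt n\log n)$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spline}]
Take $n'=\lfloor n/(\ell+1)\rfloor$ disjoint runs of $\ell+1$ consecutive coordinates. Let $F(x)$ count the runs on which the $\ell$-th finite difference of $x$ is positive. Then $F(X)$ is binomial with parameters $n'$ and $1/2$.

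The finite difference of an atom vanishes on every run whose closed span contains no breakpoint. So adding a multiple of an atom changes $F$ by at most $m$.

Fix $\epsilon>0$, and let $A=\{F\le a\}$ with $a=n'/2+(\Phi^{-1}(p)+\epsilon)\sqrt{n'}/2$. Then $A^k\subset\{F\le a+mk\}$. By the central limit theorem, for large $n$ we have $\gamma(A)\ge p$, and $\gamma(A^k)\ge q$ forces $mk\ge(z-2\epsilon)\sqrt{n'}/2$.
\end{proof}

\end{document}
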